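# Attaining the Stein and Diagonal Shrinkage Oracles in Linear Regression with Finite-Variance Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best scalar multiple and the best diagonal multiple of the ordinary least squares (OLS) estimator have a lower mean squared error than OLS, but both depend on unknown parameters. We study how closely data-driven estimators can imitate these two oracles. We estimate the $p$ slopes of a regression with an intercept, and assume only that the errors are i.i.d. with mean zero and finite variance. Under explicit conditions on the design, we prove finite-sample oracle inequalities that hold for every such error law. For well-conditioned Gaussian designs with $p\to\infty$ and $p/n$ bounded away from one, a single estimator attains the scalar oracle up to a vanishing fraction of the OLS risk. It also attains the diagonal oracle, increased by the average variance of one slope, up to a factor $(2+o(1))\log p$. Over fixed designs with leverages at most $h$, the best worst-case factor has order $p^{\Theta(h)}\log p$. It is asymptotic to the Gaussian value $2\log p$ if and only if $h\log p\to0$.

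*Keywords and phrases*: Linear regression; Oracle inequality; Self-normalization; Shrinkage estimation.

*JEL classification*: C13, C14, C20

## 1 Introduction

Shrinkage accepts some bias in return for a smaller variance, and the right amount of it depends on the parameter being estimated. Asimit et al. (2025) study this trade-off in linear regression without a parametric model for the errors. Their Theorem 1 shows that the *mean squared error (MSE)* decreases as one moves from OLS to its best scalar multiple (*St*), its best diagonal multiple (*DSh*) and its best matrix multiple (*Sh*).

These three multiples are oracles. Theorem 2 of that paper shows that the plug-in versions of St and DSh are asymptotically equivalent to their oracles when $p$ is fixed. In that regime all the risks tend to zero, so the result does not control their ratios. The authors leave open the *Kolmogorov setting*, in which $p$ grows proportionally to $n$.

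Our aim is to turn the St and DSh risks into guarantees for computable estimators, with no additional assumption on the errors. The paper makes three contributions.

*First*, Theorem 1 gives finite-sample oracle inequalities for both risks, under conditions that involve the design alone. *Second*, Theorem 2 verifies these conditions in the Kolmogorov setting with well-conditioned Gaussian covariates, where one estimator meets both benchmarks. *Third*, Theorem 3 determines how the worst-case cost of imitating DSh depends on the largest leverage. In particular, it finds exactly when unknown finite-variance errors cost no more, to first order, than Gaussian errors with known variance.

### 1.1 Literature Review

The St and DSh oracles go back to Stein's work and to Hocking et al. (1976). The result closest to ours is that of Donoho and Johnstone (1994). For Gaussian white noise of known variance, they show that soft thresholding imitates the diagonal oracle within a factor $2\log p+1$, and that the constant 2 is optimal. Johnstone and Silverman (1997) extend the upper bound to correlated Gaussian noise, which covers OLS with Gaussian errors.

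Outside the Gaussian case, Averkamp and Houdré (2003, 2005) analyze thresholding for specified tail behavior or under higher moments. Fathi et al. (2022) treat James–Stein shrinkage and unbiased risk estimation through Stein kernels and zero-bias couplings. Belloni et al. (2014) use self-normalization to calibrate the square-root Lasso. With one observation per coordinate, Comminges et al. (2021) show that heavy tails turn logarithmic costs into polynomial ones. Aden-Ali et al. (2026) find a related transition for mean estimation in $\ell_p$ norms. To our knowledge, neither the sharp factor under a second moment alone nor its dependence on leverage was known in regression.

Several of our tools are borrowed.

- The elementary inequality in Lemma 1 is due to Delyon (2009), and the treatment of the random scale follows the self-normalization literature (de la Peña et al., 2004).
- Lemma 2 adapts the block decomposition of Krahmer and Ward (2011), and the symmetrization in Lemma 3 is in the spirit of Panchenko (2003).
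- Our variance estimators are relatives of those of Rao (1970) and White (1980).
- Applying a James–Stein factor to clipped coordinates is an idea of Stein (1981).

Section 2 states the results and Section 3 concludes. The proofs are in the Appendix.

## 2 Main Results

**Assumption 2.1.** *The data satisfy $\mathbf y=\mathbf X(\beta_0,\boldsymbol\beta^T)^T+\boldsymbol\epsilon$ with $\boldsymbol\beta\in\Re^p$ and $n\ge p+2$. The first column of $\mathbf X$ is $\mathbf 1$, and $\Sigma=\mathbf X^T\mathbf X\succ0$. The errors are i.i.d. from an unknown law $F$ with mean zero and unknown variance $\sigma^2\in(0,\infty)$.*

Let $A$ consist of the last $p$ rows of $\Sigma^{-1}\mathbf X^T$. The OLS estimator of the slopes is then $\widehat{\boldsymbol\beta}=A\mathbf y$, and $A\mathbf 1=\mathbf 0$. Write the $k$th row of $A$ as $\sqrt{\sigma_k}\,\mathbf a_k^T$ with $\|\mathbf a_k\|=1$. Put
$$B=A^TA,\qquad H=\mathbf X\Sigma^{-1}\mathbf X^T,\qquad R=I-H,\qquad \widehat\sigma^2=\frac{\mathbf y^TR\mathbf y}{n-p-1}.$$
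The $H_{ii}$ are the leverages. For the slopes, the risks of OLS, St and DSh are
$$M_0=\sigma^2\operatorname{Tr}B,\qquad M_1=\frac{\|\boldsymbol\beta\|^2M_0}{\|\boldsymbol\beta\|^2+M_0},\qquad M_2=\sum_{k=1}^p\frac{\beta_k^2\,\sigma^2\sigma_k}{\beta_k^2+\sigma^2\sigma_k}.$$

All MSEs below refer to the slopes. Estimating the intercept by OLS adds $\sigma^2(\Sigma^{-1})_{00}$ to each upper bound. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

### 2.1 Multiplicative Shrinkage

We need a residual-based estimate of a weighted sum of squared errors. The basic weights are
$$w^0_{ki}=\frac{a_{ki}^2}{3}+\frac{2}{3(n-1)}.\tag{2.1}$$

**Assumption 2.2** (with an integer $m\ge1$ and $0<\vartheta\le1$). *For every $k$ there are a diagonal matrix $W_k=\operatorname{diag}(w_{ki})$ and a symmetric matrix $G_k$ such that $w_{ki}\ge w^0_{ki}$, $\operatorname{Tr}W_k\le1+\vartheta$, $G_k\mathbf X=0$ and*
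$$|\mathbf v^TG_k\mathbf v-\mathbf v^TW_k\mathbf v|\le\vartheta\,\mathbf v^TW_k\mathbf v\quad\text{whenever }\mathbf v\text{ has at most }3m\text{ nonzero entries.}$$

This restricted isometry condition says that a few large errors cannot be hidden from the residuals. Small leverages are one way to guarantee it.

**Proposition 1.** *Suppose that all leverages are at most $h$ and that $\eta=(mh)^{1/3}\le1/6$. Then Assumption 2.2 holds with $\vartheta=4\eta$. One may take*
$$\mathbf w_k=\Big(I-\frac\eta h\,H\circ H\Big)^{-1}\mathbf w_k^0\qquad\text{and}\qquad G_k=RW_kR,$$
*where $\circ$ is the entrywise product.*

Given $L$, define the *self-normalized thresholding (SNT)* estimator by
$$\widehat\beta_k^{SNT}=\operatorname{sgn}(\widehat\beta_k)\big(|\widehat\beta_k|-\tau_k\big)_+,\qquad \tau_k^2=2L\big(1+\sqrt\vartheta\big)\,\sigma_k\,|\mathbf y^TG_k\mathbf y|.\tag{2.2}$$
With $\mathbf g=\widehat{\boldsymbol\beta}-\widehat{\boldsymbol\beta}^{SNT}$, define the *self-normalized Stein (SNS)* estimator by
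$$\widehat{\boldsymbol\beta}^{SNS}=\widehat{\boldsymbol\beta}-t\,\mathbf g,\qquad t=\min\Big\{1,\frac{\widehat T}{\|\mathbf g\|^2}\Big\},\qquad \widehat T=\big(1+L^{-1/4}\big)\widehat\sigma^2\operatorname{Tr}B,\tag{2.3}$$
where $t=1$ if $\mathbf g=\mathbf 0$. Both estimators multiply each OLS slope by a data-driven factor in $[0,1]$, and neither uses cross-validation.

The bound for SNS involves one further design quantity, $\zeta=\max\{\zeta(B),\zeta(R)\}$, where
$$\zeta(N)^2=\frac{\|N\|_F^2+n\sum_i\big(N_{ii}-\operatorname{Tr}N/n\big)^2}{(\operatorname{Tr}N)^2}.$$

**Theorem 1.** *There is a universal $\vartheta_0>0$ with the following property. Let Assumptions 2.1 and 2.2 hold with $\vartheta\le\vartheta_0$, and let $8\le L\le\min\{m,n/32\}$. Put $\Lambda_L=2L(1+C\sqrt\vartheta+CL^{-1/2})$. Then, for all $\beta_0$, $\boldsymbol\beta$ and $F$:*

*i) The SNT estimator satisfies*
$$MSE\big(\widehat{\boldsymbol\beta}^{SNT}\big)\le\Lambda_LM_2+CL^{3/2}e^{-L}M_0.\tag{2.4}$$

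*ii) If also $\zeta\le1$, then the SNS estimator satisfies both*
$$MSE\big(\widehat{\boldsymbol\beta}^{SNS}\big)\le\Lambda_LM_2+C\big(L^{3/2}e^{-L}+L^{1/4}\zeta^2\big)M_0\tag{2.5}$$
*and*
$$MSE\big(\widehat{\boldsymbol\beta}^{SNS}\big)\le M_1+C\big(L^{-1/4}+\sqrt{L\zeta}\big)M_0.\tag{2.6}$$

The errors may be skewed or discrete, and $F$ may change with $n$. The bounds do not even require uniform integrability of $\epsilon_i^2/\sigma^2$.

### 2.2 The Kolmogorov Setting

When $p/n$ does not vanish, the average leverage does not vanish either, and Proposition 1 is of no use. Assumption 2.2 can still hold. With $\pi=(n-p-1)/(n-2)$, take $W_k=\operatorname{diag}(w^0_{ki})$ and
$$G_k=\frac{R}{n-p-1}+\frac1{3\pi^2}\,R\operatorname{diag}\Big(a_{ki}^2-\frac1n\Big)R.\tag{2.7}$$
Thus $\mathbf y^TG_k\mathbf y$ is $\widehat\sigma^2$ plus a weighted sum of squared residuals.

**Theorem 2.** *Let the covariate vectors be i.i.d. Gaussian with any mean and with covariance $\Psi\succ0$, independently of the errors. Let $p\to\infty$ with $(p+1)/n\le\kappa<1$. In (2.2) and (2.3), use the matrices (2.7), $\vartheta=n^{-1/3}$ and $L=\log p+2\log\log p$. With probability tending to one over the design, the following bounds on the MSE given $\mathbf X$ hold uniformly over all $\beta_0$, $\boldsymbol\beta$ and $F$ in Assumption 2.1.*

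*i) For any $\Psi\succ0$,*
$$MSE\big(\widehat{\boldsymbol\beta}^{SNT}\big)\le(2+o(1))(\log p)\,M_2+o(1)\,M_0/p.$$

*ii) If the condition number of $\Psi$ is bounded, then*
$$MSE\big(\widehat{\boldsymbol\beta}^{SNS}\big)\le\min\Big\{M_1+o(1)M_0,\ \ (2+o(1))(\log p)\big(M_2+M_0/p\big)\Big\}.$$

Since $M_1<M_0$, the SNS estimator in Part ii) is asymptotically never worse than OLS. Its risk is of smaller order than that of OLS whenever $M_1=o(M_0)$ or $M_2\log p=o(M_0)$.

### 2.3 How Much Leverage Can Be Tolerated?

Define the cost of imitating the DSh oracle by
$$\Lambda(\mathbf X)=\inf_{\widetilde{\boldsymbol\beta}}\ \sup_{\beta_0,\boldsymbol\beta,F}\ \frac{MSE(\widetilde{\boldsymbol\beta})}{M_2+M_0/p}.$$
The infimum is over all estimators, and $F$ ranges over the laws in Assumption 2.1. The term $M_0/p$ is the usual allowance of one coordinate's variance. For $0<h\le1$, let $\Lambda^*(p,h)$ be the supremum of $\Lambda(\mathbf X)$ over all designs in Assumption 2.1, of any sample size, with $p$ slopes and leverages at most $h$.

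**Theorem 3.** *i) There is a universal $p_0$ such that, for all $p\ge p_0$ and $0<h\le1$,*
$$c\,p^{h/4}\log p\ \le\ \Lambda^*(p,h)\ \le\ C\,p^{Ch}\log p.$$

*ii) For any sequence $h_p\in(0,1]$, we have $\Lambda^*(p,h_p)/(2\log p)\to1$ as $p\to\infty$ if and only if $h_p\log p\to0$. In that case the SNT estimator built from Proposition 1 attains the factor $(2+o(1))\log p$.*

### 2.4 Comparison with the Plug-in and Sh Estimators

OLS achieves the factor $p$ in the definition of $\Lambda(\mathbf X)$, and the plug-in DSh estimator does no better in order of magnitude. To see this, take Gaussian errors and $\boldsymbol\beta=\mathbf 0$, so that $M_2=0$. The event $\{|\widehat\beta_k|\ge2\sigma\sqrt{\sigma_k},\ \widehat\sigma\le2\sigma\}$ has probability at least $c$. On it, the plug-in multiplier of $\widehat\beta_k$ is at least $1/2$. The plug-in MSE is therefore at least $cM_0$.

The Sh oracle cannot be imitated by any estimator. The multiplier $\boldsymbol\beta\boldsymbol\beta^T/\|\boldsymbol\beta\|^2$ shows that its risk is at most $\sigma^2\|B\|_{op}$. However, OLS is minimax under Gaussian errors, so every estimator has worst-case risk at least $M_0$. The ratio $\operatorname{Tr}B/\|B\|_{op}$ of these two quantities has order $p$ in Theorem 2 ii).

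## 3 Conclusions

For the designs covered above, the St and DSh risks can be approached from data under i.i.d. finite-variance errors, including when $p$ is proportional to $n$. Over designs with leverages at most $h$, the Gaussian cost $2\log p$ survives exactly when $h\log p\to0$.

The results have limits. They are oracle inequalities and do not assert exact finite-sample dominance over OLS. The constant 2 is proved optimal over the leverage classes, and not for each individual design or for the designs of Theorem 2. The two exponents in Theorem 3 i) agree only up to a constant. The universal constants are not optimized, and we make no claim about numerical performance at moderate sample sizes.

## References

Aden-Ali, I., Cherapanamjeri, Y., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

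Asimit, V., Cidota, M. A., Chen, Z., and Asimit, J. (2025). Slab and shrinkage linear regression estimation. Preprint.

Averkamp, R. and Houdré, C. (2003). Wavelet thresholding for non-necessarily Gaussian noise: idealism. *Ann. Statist.*, 31:110–151.

Averkamp, R. and Houdré, C. (2005). Wavelet thresholding for nonnecessarily Gaussian noise: functionality. *Ann. Statist.*, 33:2164–2193.

Belloni, A., Chernozhukov, V., and Wang, L. (2014). Pivotal estimation via square-root Lasso in nonparametric regression. *Ann. Statist.*, 42:757–788.

Comminges, L., Collier, O., Ndaoud, M., and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.*, 49:1347–1377.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366.

de la Peña, V. H., Klass, M. J., and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 32:1902–1933.

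Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.*, 14:752–779.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455.

Fathi, M., Goldstein, L., Reinert, G., and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.*, 50:2737–2766.

Hocking, R. R., Speed, F., and Lynn, M. (1976). A class of biased estimators in linear regression. *Technometrics*, 18:425–437.

Johnstone, I. M. and Silverman, B. W. (1997). Wavelet threshold estimators for data with correlated noise. *J. R. Stat. Soc. B*, 59:319–351.

Krahmer, F. and Ward, R. (2011). New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 43:1269–1281.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press.

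Panchenko, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 31:2068–2081.

Rao, C. R. (1970). Estimation of heteroscedastic variances in linear models. *J. Amer. Statist. Assoc.*, 65:161–172.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9:1135–1151.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica*, 48:817–838.

# Appendix

## I Proofs

Throughout, put
$$\mathbf Z=A\boldsymbol\epsilon,\qquad \omega_k=\sigma^2\sigma_k,\qquad \mathbf z=\boldsymbol\epsilon-\bar\epsilon\mathbf 1,\qquad s^2=\|\mathbf z\|^2/n.$$
Let $\mathcal F$ be the $\sigma$-field generated by the order statistics of the errors. Given $\mathcal F$, the errors are in uniformly random order. Lemmas 1–5 are stated and proved in Section I.5.

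### I.1 Proof of Theorem 1

*Part i).* Take $\mathbf x$, $V_k$ and $C_1$ from Lemma 3. Choose $\vartheta_0\le1$ so that $(1+\sqrt\vartheta)(1-4C_1\vartheta)\ge1$ for all $\vartheta\le\vartheta_0$.

Since $L\le m$ and $\|\mathbf x\|^2/n\le\frac32V_k^2$, Lemma 3 gives
$$\mathbb E\big((1-4C_1\vartheta)V_k^2-|\mathbf y^TG_k\mathbf y|\big)_+\le Ce^{-L}\sigma^2.$$
Hence
$$\mathbb E\big(2L\sigma_kV_k^2-\tau_k^2\big)_+\le CLe^{-L}\omega_k.\tag{I.1}$$
We have $Z_k=\sqrt{\sigma_k}\,\mathbf a_k^T\mathbf x$ and $w_{ki}\ge w_{ki}^0$. Combining (I.1) with Lemma 1, applied at $L$ and at $L/4$, yields
$$\mathbb E(Z_k^2-\tau_k^2)_+\le CL^{3/2}e^{-L}\omega_k,\qquad \mathbb E(Z_k^2-\tau_k^2/4)_+\le CL^{3/2}e^{-L/4}\omega_k.\tag{I.2}$$

Assumption 2.2 implies $|(G_k)_{ii}-w_{ki}|\le\vartheta w_{ki}$ and $|(G_k)_{ij}|\le\vartheta\sqrt{w_{ki}w_{kj}}$ for $i\ne j$. The off-diagonal part of $\boldsymbol\epsilon^TG_k\boldsymbol\epsilon$ therefore has second moment at most $2\sigma^4\vartheta^2(\operatorname{Tr}W_k)^2$. It follows that
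$$\mathbb E|\mathbf y^TG_k\mathbf y|\le(1+C\vartheta)\sigma^2.\tag{I.3}$$
Thus $\mathbb E\tau_k^2\le2L(1+C\sqrt\vartheta)\omega_k$. Apply Lemma 5 with (I.2) and sum over $k$ to obtain (2.4).

*Part ii).* Write
$$\boldsymbol\delta=\widehat{\boldsymbol\beta}^{SNT},\qquad \eta=L^{-1/4},\qquad T=\|\mathbf Z\|^2,\qquad D=\|\mathbf g\|^2,\qquad \bar T=s^2\operatorname{Tr}B.$$
Note that $tD\le\widehat T$ and $\mathbb E\bar T\le M_0$.

Put $\Delta=|T-\bar T|+2|\widehat\sigma^2\operatorname{Tr}B-\bar T|$. Lemma 4, applied to $B$ and $R$, gives $\mathbb E[\Delta^2\mid\mathcal F]\le C\zeta^2\bar T^2$. Also $T-\widehat T\le\Delta-\eta\bar T$ and $\widehat T-T\le\Delta+\eta\bar T$. Since $(a-b)_+\le a^2/(4b)$ for $b>0$,
$$\mathbb E(T-\widehat T)_+\le C\zeta^2M_0/\eta,\qquad \mathbb E(\widehat T-T)_+\le C(\zeta+\eta)M_0.\tag{I.4}$$

Let $\ell(u)=\|\mathbf Z-u\mathbf g\|^2$. The losses of SNS and SNT are $\ell(t)$ and $\ell(1)$. If $t<1$, then $tD=\widehat T$. Using $2\mathbf Z^T\mathbf g\le T+D$, we get
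$$\ell(t)-\ell(1)=(1-t)\big(2\mathbf Z^T\mathbf g-(1+t)D\big)\le(T-\widehat T)_+.$$
Together with (2.4) and (I.4), this proves (2.5).

For (2.6), put $\mathbf b=\boldsymbol\beta-\boldsymbol\delta=\mathbf g-\mathbf Z$. Then
$$\ell(t)\le T-2t\widehat T+t^2D+2(\widehat T-T)_++2t|\mathbf Z^T\mathbf b|.$$
The number $t$ minimizes $-2u\widehat T+u^2D$ over $u\in[0,1]$, and $D\le\|\widehat{\boldsymbol\beta}\|^2$. Compare $t$ with the constant $u=M_0/(M_0+\|\boldsymbol\beta\|^2)$. Since $\mathbb E\widehat T\ge M_0$,
$$\mathbb E\big(T-2t\widehat T+t^2D\big)\le M_0-2uM_0+u^2\big(\|\boldsymbol\beta\|^2+M_0\big)=M_1.$$
In view of (I.4), it remains to prove
$$\mathbb E\,t|\mathbf Z^T\mathbf b|\le C\big(L^{-1/4}+\sqrt{L\zeta}\big)M_0.\tag{I.5}$$

Let
$$K=\sqrt{L/3},\qquad \nu_k=s\sqrt{\sigma_k},\qquad J=\{k:|\beta_k|>K\nu_k\},\qquad e_k=(2K\nu_k-\tau_k)_+.$$
The set $J$ is $\mathcal F$-measurable. Because $V_k^2\ge\frac23s^2$, (I.1) gives $\mathbb E\|\mathbf e\|^2\le CLe^{-L}M_0$.

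*Coordinates outside $J$.* For these, $|\delta_k|\le(|Z_k|-\tau_k/2)_++e_k/2$. By (I.2) and the Cauchy–Schwarz inequality,
$$\mathbb E|\mathbf Z_{J^c}^T\boldsymbol\delta_{J^c}|\le CL^{3/4}e^{-L/8}M_0\le CL^{-1/4}M_0.$$
Moreover, $\|\boldsymbol\beta_{J^c}\|^2\le K^2\bar T$ and $\|B\|_{op}\le\zeta\operatorname{Tr}B$. Lemma 4 gives $\mathbb E[(\mathbf Z_{J^c}^T\boldsymbol\beta_{J^c})^2\mid\mathcal F]\le2K^2\zeta\bar T^2$. Hence $\mathbb E|\mathbf Z_{J^c}^T\boldsymbol\beta_{J^c}|\le C\sqrt{L\zeta}\,M_0$.

*Coordinates in $J$.* Put $T_J=\sum_{k\in J}\nu_k^2$. By Lemma 4, the event $\{T_J\le\bar T/K\}$ contributes at most $2M_0/K$ to $\mathbb E\,t\|\mathbf Z_J\|^2$.

For $k\in J$ we have $|g_k|=\min\{|\widehat\beta_k|,\tau_k\}\ge K\nu_k-|Z_k|-e_k$. Therefore $K\sqrt{T_J}\le\sqrt D+\sqrt T+\|\mathbf e\|$. On $\{T_J>\bar T/K\}$ this implies $K\bar T\le3(D+T+\|\mathbf e\|^2)$, and so
$$t\|\mathbf Z_J\|^2\le t\bar T+\Delta\le\frac3K\big(\widehat T+T+\|\mathbf e\|^2\big)+\Delta.$$
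The two events together give $\mathbb E\,t\|\mathbf Z_J\|^2\le C(K^{-1}+\zeta)M_0$.

Finally, $\|\mathbf b\|\le\sqrt D+\sqrt T$ and $tD\le\widehat T$, so
$$t|\mathbf Z_J^T\mathbf b_J|\le\sqrt t\,\|\mathbf Z_J\|\big(\widehat T^{1/2}+T^{1/2}\big).$$
By the Cauchy–Schwarz inequality, the right side has mean at most $C(L^{-1/4}+\sqrt\zeta)M_0$. This proves (I.5). ∎

### I.2 Proof of Proposition 1

Drop the index $k$. The matrix $P=H\circ H$ is symmetric and nonnegative, with row sums $H_{ii}\le h$. Thus $\mathbf w=\sum_{j\ge0}(\eta P/h)^j\mathbf w^0$ converges, and entrywise $\mathbf w\ge\mathbf w^0$ and $P\mathbf w\le(h/\eta)\mathbf w$.

Since $1/n\le h\le\eta$, we have $\mathbf 1^T\mathbf w^0\le1+\eta$. Hence $\operatorname{Tr}W\le(1+\eta)/(1-\eta)\le1+4\eta$.

If $\mathbf v$ has at most $3m$ nonzero entries, the Cauchy–Schwarz inequality gives
$$\|W^{1/2}H\mathbf v\|^2\le3m\sum_jv_j^2(P\mathbf w)_j\le3\eta^2\,\mathbf v^TW\mathbf v.$$
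Expanding $\mathbf v^TG\mathbf v=\|W^{1/2}\mathbf v-W^{1/2}H\mathbf v\|^2$, we obtain
$$|\mathbf v^T(G-W)\mathbf v|\le(2\sqrt3\,\eta+3\eta^2)\,\mathbf v^TW\mathbf v\le4\eta\,\mathbf v^TW\mathbf v.$$
Also $G\mathbf X=0$, because $R\mathbf X=0$. ∎

### I.3 Proof of Theorem 2

Constants in this proof may depend on $\kappa$, and in Part ii) on the bound for the condition number.

*Part i).* The law of the centered covariate matrix is invariant under orthogonal maps of $\Re^n$ that fix $\mathbf 1$. Hence each $\mathbf a_k$ is uniform on the unit sphere of $\mathbf 1^\perp$. With probability at least $1-1/n$, all entries satisfy $a_{ki}^2\le C(\log n)/n$.

Fix $k$ and condition on a value of $\mathbf a_k$ obeying this bound. Then $R$ projects onto a uniformly random subspace of dimension $r=n-p-1$ in $\{\mathbf 1,\mathbf a_k\}^\perp$. The latter space has dimension $d=n-2$, and we write $P$ for the projection onto it. Note that $\pi=r/d\ge1-\kappa$.

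By invariance, $\mathbb ER=\pi P$ and
$$\mathbb E R_{ij}R_{uv}=\alpha_1P_{ij}P_{uv}+\alpha_2(P_{iu}P_{jv}+P_{iv}P_{ju}).$$
The identities $\operatorname{Tr}R=\operatorname{Tr}R^2=r$ determine
$$\alpha_2=\frac{r(d-r)}{d(d-1)(d+2)}\le\frac1d,\qquad \alpha_1=\pi^2-\frac{2\alpha_2}d.$$
With $U=\frac13\operatorname{diag}(a_{ki}^2-1/n)$, it follows that
$$\mathbb EG_k=\frac Pd+\frac{(\alpha_1+\alpha_2)PUP+\alpha_2\operatorname{Tr}(PU)P}{\pi^2},\qquad W_k=U+\Big(\frac1{3n}+\frac2{3(n-1)}\Big)I.$$
Here $\operatorname{Tr}U=0$ and $\|U\|_{op}\le C(\log n)/n$. The projection $I-P$ has rank two and entries of size at most $C(\log n)/n$. So every entry of $\mathbb EG_k-W_k$ is $O(n^{-2}\log^2n)$.

Write $R=OR_0O^T$, with $O$ Haar distributed on the rotations of $\{\mathbf 1,\mathbf a_k\}^\perp$. Each entry of $G_k$ is a $C(\log n)/n$-Lipschitz function of $O$ in the Frobenius norm. An $\ell$-Lipschitz function $f$ on $SO(d)$ satisfies
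$$\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cdu^2/\ell^2}$$
(Meckes, 2019, Chapter 5). A union bound therefore shows that, with probability tending to one,
$$\max_{k,i,j}|(G_k-W_k)_{ij}|\le C\big((\log n)/n\big)^{3/2}.$$

Since $w_{ki}^0\ge2/(3n)$, the inequality in Assumption 2.2 holds with $m=\lceil L\rceil$ and constant $Cm(\log n)^{3/2}n^{-1/2}$. For large $p$, this constant and $\operatorname{Tr}W_k-1$ are both at most $n^{-1/3}$. Part i) now follows from (2.4), because $L^{3/2}e^{-L}=o(1/p)$.

*Part ii).* Let $N$ be $B$ or $R$. Given its spectrum, $N_{ii}$ is distributed as $(1-1/n)\mathbf u^TN\mathbf u$, with $\mathbf u$ uniform on the unit sphere of $\mathbf 1^\perp$. This variable has mean $\operatorname{Tr}N/n$ and variance at most $C\|N\|_F^2/n^2$. Thus
$$\mathbb E[\zeta(N)^2\mid\text{spectrum}]\le C\|N\|_F^2/(\operatorname{Tr}N)^2.$$

For $N=R$, the last ratio equals $1/r\le C/p$. The nonzero eigenvalues of $B$ are those of the inverse of a Wishart matrix with scale $\Psi$ and $n-1$ degrees of freedom. The singular values of an $(n-1)\times p$ standard Gaussian matrix lie within $\sqrt p+u$ of $\sqrt{n-1}$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001). So, with probability tending to one, the nonzero eigenvalues of $B$ are comparable and its ratio is also at most $C/p$.

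By Markov's inequality, $\zeta^2\le\sqrt{\log p}/p$ with probability tending to one. Substitute this into (2.5) and (2.6). ∎

### I.4 Proof of Theorem 3

*Upper bound in Part ii).* Suppose that $h_p\log p\to0$. Take $L=\log p+2\log\log p$ and $m=\lceil L\rceil$. Proposition 1 gives $\vartheta\to0$, and (2.4) gives $\Lambda^*(p,h_p)\le(2+o(1))\log p$.

*Upper bound in Part i).* Fix $c_0\le1/216$ with $4c_0^{1/3}\le\vartheta_0$. If $h>c_0$, OLS gives $\Lambda(\mathbf X)\le p\le p^{h/c_0}$.

Otherwise, take $m=\lfloor c_0/h\rfloor\ge c_0/(2h)$, $L=2\log p$ and the matrices of Proposition 1. If $m\ge L$, (2.4) gives $\Lambda(\mathbf X)\le C\log p$. Assume therefore that $u=L/m>1$.

Use the notation of Lemma 3, drop the index $k$, and put $v=\|\mathbf x\|^2/n$. Since $C_1\vartheta\le1/2$,
$$\mathbb E\big(V^2-2|\mathbf y^TG\mathbf y|-u(V_{(m)}^2+v)\big)_+\le Cue^{-L}\sigma^2.\tag{I.6}$$

After fewer than $m$ of the terms $w_ix_i^2$ are removed, the remaining terms sum to at least $V_{(m)}^2$. Hence
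$$(V_{(m)}^2)^m\le\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{j=1}^m w_{i_j}x_{i_j}^2.$$
Maclaurin's inequality gives $\mathbb E[x_{i_1}^2\cdots x_{i_m}^2\mid\mathcal F]\le v^m$ for distinct indices. As $\operatorname{Tr}W\le2$, we get $\mathbb E[(V_{(m)}^2)^m\mid\mathcal F]\le(2v)^m$. Using $(a-b)_+\le a^m/b^{m-1}$,
$$\mathbb E\big(V_{(m)}^2-2e^uv\big)_+\le Ce^{u-L}\sigma^2.\tag{I.7}$$

Next let $Q_R=\sum_{i\ne j}R_{ij}z_iz_j$. Since $R_{ii}\ge1/2$, we have $\widehat\sigma^2\ge s^2/2-|Q_R|/n$. Thus $(s^2-4\widehat\sigma^2)_+\le4Q_R^2/(n^2s^2)$ when $s>0$. By Lemma 4, its mean is at most $C\sigma^2/n$.

Also $v=s^2+(\bar\epsilon-\mu)^2$, with $\mathbb E(\bar\epsilon-\mu)^2\le CL\sigma^2/n$. The leverages sum to $p+1$, so $n\ge(p+1)/h\ge mp$. Therefore
$$\mathbb E(v-4\widehat\sigma^2)_+\le Cu\sigma^2/p.\tag{I.8}$$

Now apply soft thresholding with
$$\tau_k^2=2L\sigma_k\big(2|\mathbf y^TG_k\mathbf y|+12ue^u\widehat\sigma^2\big).$$
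Lemma 1 and (I.6)–(I.8) give $\mathbb E(Z_k^2-\tau_k^2)_+\le CLu^2e^u\omega_k/p$. By (I.3), $\mathbb E\tau_k^2\le CLue^u\omega_k$. Lemma 5 yields $\Lambda(\mathbf X)\le CLe^{3u}$. Since $u\le4h(\log p)/c_0$, the upper bound follows.

*The design for the lower bounds.* Put $m=\lceil1/h\rceil\le2/h$. Take $p$ blocks of $m$ rows and one baseline block of $mp$ rows. Let covariate $k$ be the indicator of block $k$.

All leverages are at most $1/m\le h$, and $\sigma_k=(1+1/p)/m$. Set $\beta_0=0$. If $\boldsymbol\beta$ has $j$ nonzero entries, then
$$M_2+M_0/p\le(j+1)(1+1/p)\sigma^2/m.\tag{I.9}$$

*A polynomial lower bound.* Let $\epsilon_i=N_i-\mathbb EN_i$, where $\mathbb P(N_i=j)=(1-q)q^j$ for $j\ge0$ and $q=p^{-1/m}$. Then $\sigma^2=q/(1-q)^2$.

Let $\mathbb P_0$ be the law of the data when $\boldsymbol\beta=\mathbf 0$, and $\mathbb P_k$ its law when $\boldsymbol\beta$ is the $k$th unit vector. As measures, $\mathbb P_0\ge q^m\mathbb P_k=\mathbb P_k/p$. Every estimator therefore satisfies
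$$MSE_0+\frac1p\sum_kMSE_k\ge\frac1p\sum_k\mathbb E_k\big[\widetilde\beta_k^2+(\widetilde\beta_k-1)^2\big]\ge\frac12.$$
By (I.9), $\Lambda(\mathbf X)\ge m(1-q)^2/(12q)$. If $m\le\log p$, then $q\le1/e$, and
$$\Lambda(\mathbf X)\ge cm\,p^{1/m}\ge c\,p^{1/(2m)}\log p\ge c\,p^{h/4}\log p.\tag{I.10}$$
The middle step uses $e^{a/2}\ge a$ with $a=(\log p)/m$.

*A logarithmic lower bound.* Let the errors have a positive density $f$ with mean zero and variance one. Suppose that $x=x_p>0$ and a fixed $\varepsilon>0$ satisfy
$$\mathbb P\Big(\sum_{i=1}^m\log\frac{f(\epsilon_i)}{f(\epsilon_i+x)}>(1-\varepsilon)\log p\Big)\to0.\tag{I.11}$$
We claim that $\Lambda(\mathbf X)\ge(1-o(1))mx^2$.

It suffices to consider estimators whose worst-case ratio is at most $mx^2$. Fix an integer $j\ge1$ and $\eta\in(0,1)$. Let $\mathbb P_S$ correspond to $\boldsymbol\beta=x\mathbf 1_S$, and let $E_k=\{|\widetilde\beta_k|>\eta x\}$.

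For $|S|=j-1$, Markov's inequality and (I.9) give $\sum_{k\notin S}\mathbb P_S(E_k)\le2j/\eta^2$. A change of measure and (I.11) give
$$\mathbb P_{S\cup\{k\}}(E_k)\le o(1)+p^{1-\varepsilon}\,\mathbb P_S(E_k),$$
uniformly in $S$ and $k\notin S$. The average of the left side over $S$ and $k$ thus tends to zero.

Consequently, the MSE averaged over supports of size $j$ is at least $(1-o(1))j(1-\eta)^2x^2$. Divide by (I.9), and then let $j\to\infty$ and $\eta\to0$. This proves the claim.

For Gaussian $f$, (I.11) holds with $mx^2=2(1-2\varepsilon)\log p$, whatever the sequence $m$. Hence
$$\Lambda^*(p,h)\ge(2-o(1))\log p\quad\text{uniformly in }h.$$
This completes the sufficiency statement in Part ii). It also gives the lower bound of Part i) when $m>\log p$, since then $p^{h/4}\le\sqrt e$. The case $m\le\log p$ is (I.10).

*Necessity in Part ii).* If $h_p\log p\not\to0$, pass to a subsequence along which $m/\log p\to\rho<\infty$. If $\rho=0$, then (I.10) gives $\Lambda^*/\log p\to\infty$.

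If $\rho>0$, put $x_0=\sqrt{2/\rho}$, $\theta=\arcsin(1)/x_0$ and
$$\psi(z)=e^{\theta^2/2}\sin(\theta z)-\tfrac12e^{2\theta^2}\sin(2\theta z).$$
Under the standard normal density $\phi$, the bounded function $\psi$ is orthogonal to $1$, $z$ and $z^2$. Moreover,
$$\int\psi(z+x_0)\phi(z)\,dz=\sin(\theta x_0)-\tfrac12\sin(2\theta x_0)=1.$$
For small $\alpha>0$, the function $f=\phi\cdot(1+\alpha\psi)$ is a positive density with mean zero and variance one. It satisfies
$$\int f(z)\log\frac{f(z)}{f(z+x_0)}\,dz=\frac{x_0^2}2-\alpha+O(\alpha^2)<\frac1\rho.$$
By continuity, the strict inequality persists for some fixed $x>x_0$. The law of large numbers gives (I.11) for some $\varepsilon>0$. Along the subsequence, $\liminf\Lambda^*/\log p\ge\rho x^2>2$. ∎

### I.5 Ancillary Results

**Lemma 1.** *Let $x_1,\dots,x_n$ be i.i.d., not necessarily centered, with $\mu_2=\mathbb Ex_1^2\in(0,\infty)$. Let $\|\mathbf a\|=1$ and $\mathbf a^T\mathbf 1=0$. Put $U^2=\sum_iw_i^0x_i^2$, with the weights (2.1) built from $\mathbf a$. For $L\ge2$,*
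$$\mathbb E\big((\mathbf a^T\mathbf x)^2-2LU^2\big)_+\le CL^{3/2}e^{-L}\mu_2.$$

*Proof.* We use Delyon's inequality $e^{u-u^2/6}\le1+u+u^2/3$ for real $u$. It holds because the logarithm of the ratio of the right side to the left side vanishes at zero and has derivative $u^3/(9+9u+3u^2)$.

Fix $j$ and put
$$S_j=\sum_{i\ne j}a_ix_i,\qquad U_j^2=\sum_{i\ne j}w_i^0x_i^2,\qquad \varphi(x)=\exp\Big\{-\frac{\theta^2x^2}{3(n-1)}\Big\}.$$
Independence and the arithmetic–geometric mean inequality give, for every real $\theta$,
$$\begin{aligned}\mathbb Ee^{\theta S_j-\theta^2U_j^2/2}&\le\prod_{i\ne j}\mathbb E\Big[\varphi(x_1)\Big(1+\theta a_ix_1+\frac{\theta^2a_i^2x_1^2}3\Big)\Big]\\&\le\Big(\mathbb E\Big[\varphi(x_1)\Big(1+\frac{-\theta a_jx_1+\theta^2(1-a_j^2)x_1^2/3}{n-1}\Big)\Big]\Big)^{n-1}\le e^{3/4}.\end{aligned}\tag{I.12}$$
The last step uses $-u-u^2/3\le3/4$ and $e^{-v}(1+v)\le1$.

Let $y_0^2=\mu_2e^{-L}$, $\widetilde U_j^2=U_j^2+y_0^2$ and $\rho_j=S_j^2/\widetilde U_j^2$. Fix $t\ge2L-3$. Since $\sum_iw_i^0\le2$, Markov's inequality gives $\mathbb P(\widetilde U_j^2>\mu_2e^t)\le3e^{-t}$.

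Cover $[y_0,\sqrt{\mu_2e^t}\,]$ by at most $Ct^{3/2}$ intervals of the form $[v,v(1+t^{-1/2})]$. Suppose that $\widetilde U_j$ lies in one of them and that $\rho_j>t$. Put $u=\widetilde U_j/v$. For one of the two values $\theta=\pm\sqrt t/v$,
$$\theta S_j-\theta^2U_j^2/2\ge t(u-u^2/2)\ge(t-1)/2.$$
By (I.12), $\mathbb P(\rho_j>t)\le Ct^{3/2}e^{-t/2}$. Integrating in $t$ gives $\mathbb E(\rho_j+3-2L)_+\le CL^{3/2}e^{-L}$.

For every $j$, the Cauchy–Schwarz inequality gives
$$(\mathbf a^T\mathbf x)^2\le(\rho_j+3)\big(\widetilde U_j^2+a_j^2x_j^2/3\big)\le(\rho_j+3)(U^2+y_0^2).$$
Therefore
$$\big((\mathbf a^T\mathbf x)^2-2LU^2\big)_+\le2Ly_0^2+y_0^2(\rho_1+3-2L)_++\sum_jw_j^0x_j^2(\rho_j+3-2L)_+.$$
Take expectations, using the independence of $x_j$ and $\rho_j$. ∎

**Lemma 2.** *Let $\Gamma$ be symmetric with zero diagonal. Suppose that its principal submatrices of order at most $3m$ have operator norm at most $\gamma$. For $\mathbf v\in\Re^n$, let $\|\mathbf v\|_{(m)}^2$ be the sum of the $v_i^2$ with the $m$ largest omitted. For independent uniform signs $\xi_i$ and $r\ge2$,*
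$$\Big\|\sum_{i,j}\Gamma_{ij}v_iv_j\xi_i\xi_j\Big\|_{L^r}\le C\gamma\Big(\|\mathbf v\|^2+\frac rm\|\mathbf v\|_{(m)}^2\Big).$$

*Proof.* Order the indices by decreasing $|v_i|$. Let $J_0$ contain the first $2m$ indices, and let $J_1,J_2,\dots$ be the subsequent blocks of size at most $m$. Put $b_l=\max_{i\in J_l}|v_i|$. Comparing each $b_l^2$ with the preceding $m$ squares gives
$$b^2:=\sum_{l\ge1}b_l^2\le\|\mathbf v\|_{(m)}^2/m.$$

The terms indexed by $J_0\times J_0$ sum to at most $\gamma\|\mathbf v\|^2$ in absolute value.

Given the signs on $J_0$, the terms with exactly one index in $J_0$ form a Rademacher sum. Its variance is at most $4\gamma^2b^2\|\mathbf v\|^2$. By Khintchine's inequality, its $L^r$ norm is at most $C\sqrt r\,\gamma b\|\mathbf v\|$.

The remaining terms have matrix $N=(\Gamma_{ij}v_iv_j)_{i,j\notin J_0}$. Summing over blocks gives $\|N\|_F\le\gamma b\|\mathbf v\|$. For a unit vector $\mathbf u$,
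$$|\mathbf u^TN\mathbf u|\le\gamma\Big(\sum_{l\ge1}b_l\|\mathbf u_{J_l}\|\Big)^2\le\gamma b^2.$$
For a matrix with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$\|\boldsymbol\xi^TN\boldsymbol\xi\|_{L^r}\le C\big(\sqrt r\|N\|_F+r\|N\|_{op}\big).$$
Add the three bounds and use $2\sqrt r\,b\|\mathbf v\|\le\|\mathbf v\|^2+rb^2$. ∎

**Lemma 3.** *Let Assumptions 2.1 and 2.2 hold, and let $2\le L\le n/32$. There is a nonrandom $\mu$, depending only on $F$, $L$ and $n$, with $\mu^2\le64L\sigma^2/n\le2\sigma^2$ and the following property. Put $\mathbf x=\boldsymbol\epsilon-\mu\mathbf 1$, $V_k^2=\mathbf x^TW_k\mathbf x$ and $V_{k,(m)}^2=\|W_k^{1/2}\mathbf x\|_{(m)}^2$. For a universal $C_1$,*
$$\mathbb E\Big(\big|\mathbf y^TG_k\mathbf y-V_k^2\big|-C_1\vartheta\Big\{V_k^2+\frac Lm\Big(V_{k,(m)}^2+\frac{\|\mathbf x\|^2}n\Big)\Big\}\Big)_+\le C\Big(1+\frac Lm\Big)e^{-L}\sigma^2.$$

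*Proof.* Drop the index $k$. Write $\epsilon_i=F^{-1}(u_i)$ with independent uniform $u_i$. Put $q=8L/n\le1/4$ and $S=\{i:u_i\notin[q,1-q]\}$.

Let $\mu$ and $v_0$ be the mean and variance of $\epsilon_1$ given $1\notin S$. Then $v_0\le2\sigma^2$. Also $(1-2q)|\mu|=|\mathbb E\epsilon_1\mathbf 1_{\{1\in S\}}|\le\sigma\sqrt{2q}$, which proves the bound on $\mu$.

*Step 1: comparison of $v_0$ with $\|\mathbf x\|^2/n$.* Let $t_i$ be $\epsilon_i$ clipped to $[F^{-1}(q),F^{-1}(1-q)]$, minus $\mu$. This interval contains $\mu$, so $t_i^2\le x_i^2$. The clipped variable equals each endpoint with probability at least $q$. Hence $t_i^2\le\mathbb Et_1^2/q$. Furthermore, $\mathbb Et_1^2\ge v_0/2$.

The multiplicative Chernoff bound gives $\|\mathbf x\|^2/n\ge v_0/4$, except with probability at most $e^{-nq/8}=e^{-L}$. Thus
$$\mathbb E\big(v_0-4\|\mathbf x\|^2/n\big)_+\le2\sigma^2e^{-L}.\tag{I.13}$$

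*Step 2: random signs.* Put $r=17L$ and
$$Q(\mathbf v)=\sum_{i\ne j}G_{ij}v_iv_j,\qquad \Phi(\mathbf v)=\mathbf v^TW\mathbf v+\frac rm\|W^{1/2}\mathbf v\|_{(m)}^2.$$
Since $G\mathbf X=0$, we have $\mathbf y^TG\mathbf y=\mathbf x^TG\mathbf x$. Therefore
$$|\mathbf y^TG\mathbf y-V^2|\le\vartheta V^2+|Q(\mathbf x)|.\tag{I.14}$$

The off-diagonal part of $W^{-1/2}GW^{-1/2}$ satisfies the hypothesis of Lemma 2 with $\gamma=2\vartheta$. Use that lemma and $(a-b)_+\le a^r/b^{r-1}$. For a universal $C_2$ and every $\mathbf v$, we obtain
$$\mathbb E_\xi\big(|Q(\boldsymbol\xi\circ\mathbf v)|-C_2\vartheta\Phi(\mathbf v)\big)_+\le C_2\vartheta\Phi(\mathbf v)e^{-r}.\tag{I.15}$$

*Step 3: symmetrization outside $S$.* Given $S$, let $\mathbf x'$ vanish on $S$ and be an independent copy of $\mathbf x$ outside $S$. Its entries outside $S$ are independent and centered, with variance $v_0$. Put $\mathbf d=\mathbf x-\mathbf x'$, and let $\mathbb E'$ denote integration over $\mathbf x'$.

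Then $\mathbb E'Q(\mathbf d)=Q(\mathbf x)$. To bound $\|W^{1/2}\mathbf d\|_{(m)}^2$ from above, omit the $m$ indices at which $w_ix_i^2$ is largest. This shows that
$$\mathbb E'\Phi(\mathbf d)\le\Phi(\mathbf x)+2(1+r/m)v_0.$$

Given $S$ and $\mathbf x_S$, the $d_i$ with $i\notin S$ are independent and symmetric. Attaching random signs to the coordinates in $S$ as well costs at most a factor $2^{|S|}$, because these signs all equal $+1$ with probability $2^{-|S|}$. Jensen's inequality and (I.15) now give
$$\mathbb E\Big(|Q(\mathbf x)|-C_2\vartheta\big\{\Phi(\mathbf x)+2(1+r/m)v_0\big\}\Big)_+\le C_2e^{-r}\,\mathbb E\big[2^{|S|}\Phi(\mathbf d)\big].\tag{I.16}$$

The pairs $(\mathbf 1_{\{i\in S\}},d_i)$ are i.i.d., and $\mathbb Ed_i^2\le5\sigma^2$. Hence
$$\mathbb E\big[2^{|S|}\Phi(\mathbf d)\big]\le C(1+r/m)(1+2q)^n\sigma^2\le C(1+L/m)e^{16L}\sigma^2.$$
Combine this with (I.13), (I.14), (I.16) and $\|\mathbf x\|^2/n\le\frac32V^2$. ∎

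**Lemma 4.** *Let $n\ge4$. Then $\mathbb E[\mathbf z\mathbf z^T\mid\mathcal F]\preceq2s^2I$. If $N$ is symmetric with $N\mathbf 1=\mathbf 0$ and $\operatorname{Tr}N>0$, then*
$$\mathbb E\Big[\Big(\sum_{i\ne j}N_{ij}z_iz_j\Big)^2\,\Big|\,\mathcal F\Big]\le Cs^4\|N\|_F^2$$
*and*
$$\mathbb E\big[(\boldsymbol\epsilon^TN\boldsymbol\epsilon-s^2\operatorname{Tr}N)^2\mid\mathcal F\big]\le C\zeta(N)^2(s^2\operatorname{Tr}N)^2.$$

*Proof.* Exchangeability and $\sum_iz_i=0$ give $\mathbb E[\mathbf z\mathbf z^T\mid\mathcal F]=\frac n{n-1}s^2(I-\mathbf 1\mathbf 1^T/n)$.

Let $p_j=\sum_iz_i^j$, so that $p_4\le p_2^2=n^2s^4$. Summed over distinct indices, the monomials $z_i^2z_j^2$, $z_i^2z_jz_l$ and $z_iz_jz_lz_u$ give $p_2^2-p_4$, $2p_4-p_2^2$ and $3p_2^2-6p_4$. Their conditional means are therefore $O(s^4)$, $O(s^4/n)$ and $O(s^4/n^2)$.

Put $f_1=\sum_{i\ne j}N_{ij}^2$ and $f_2=\sum_iN_{ii}^2$. Since $N\mathbf 1=\mathbf 0$, the three types of monomial occur in the squared sum with total coefficients
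$$2f_1,\qquad 4(f_2-f_1),\qquad (\operatorname{Tr}N)^2-4f_2+2f_1.$$
As $(\operatorname{Tr}N)^2\le nf_2$, the first moment bound follows.

The rest of $\boldsymbol\epsilon^TN\boldsymbol\epsilon-s^2\operatorname{Tr}N$ is $\sum_i(N_{ii}-\operatorname{Tr}N/n)z_i^2$. This linear permutation statistic has conditional mean zero. Its conditional variance is at most
$$\frac{p_4}{n-1}\sum_i(N_{ii}-\operatorname{Tr}N/n)^2\le2ns^4\sum_i(N_{ii}-\operatorname{Tr}N/n)^2.$$
This proves the second moment bound. ∎

**Lemma 5.** *Let $\mathbb EZ^2=\omega>0$. Let $\tau\ge0$ be random and arbitrarily dependent on $Z$, with $\mathbb E\tau^2\le\lambda^2\omega$. For real $\beta$, put $\delta=\operatorname{sgn}(\beta+Z)(|\beta+Z|-\tau)_+$. Then*
$$\mathbb E(\delta-\beta)^2\le\big\{(1+\lambda)^2+1\big\}\frac{\beta^2\omega}{\beta^2+\omega}+\mathbb E(Z^2-\tau^2)_+.$$

*Proof.* We have both $|\delta-\beta|\le|Z|+\tau$ and $|\delta-\beta|\le\max\{|\beta|,(|Z|-\tau)_+\}$. The risk is thus at most
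$$\min\{\beta^2,(1+\lambda)^2\omega\}+\mathbb E(Z^2-\tau^2)_+.$$
For $\beta\ne0$, multiplying the minimum by $1/\omega+1/\beta^2$ gives at most $(1+\lambda)^2+1$. For $\beta=0$, the minimum is zero. ∎
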